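\documentclass[aps,pra,10pt,eqsecnum,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rq}{\mathsf R_{\rm q}}
\newcommand{\Rc}{\mathsf R_{\rm c}}
\newcommand{\Mq}{\mathsf M_{\rm q}}
\newcommand{\Mc}{\mathsf M_{\rm c}}

\begin{document}

\title{The universal noise floor for mean-square estimation in quantum Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much can a quantum measurement gain over a linear one, if the prior is arbitrary and the parameter of interest is nonlinear? I answer this question for the mean-square error in quantum Gaussian shift models. No measurement has a smaller Bayesian risk than a classical Gaussian observation whose covariance is the geometric mean of the quantum noise matrix and its complex conjugate, and this is the largest covariance with that property. As a consequence, if a waveform acts on a sensor together with a stationary Gaussian quantum force of bounded continuous spectrum $S(\omega)$, then no choice of discrete-time dynamics, control, or readout beats a classical record with noise spectrum $\sqrt{S(\omega)S(-\omega)}$. The statement fails if this floor is raised near any frequency. The floor vanishes at zero temperature, but a second limit remains: with $p$ quadratures, $O(\sqrt p/\varepsilon)$ repetitions of one linear measurement attain $1+\varepsilon$ times the single-copy quantum minimax risk, for every parameter set and parameter of interest. For $m$ modes with $N$ thermal photons each, the largest gain in signal power over heterodyne detection in minimax estimation is of order $\min\{\sqrt m,\sqrt{1+1/N}\}$. As an application, I find the quantum minimax rate for the energy of a smooth signal in thermal noise.
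\end{abstract}

\maketitle

\section{Introduction}

The Helstrom information \cite{helstrom,holevo} determines how well a linear quantum sensor can estimate a linear function of a Gaussian signal. It says much less about other tasks, and these are the tasks for which photon counting and quantum signal processing promise the largest gains.

To fix the problem, let $\hat X=(\hat X_1,\dots,\hat X_p)$ be quadrature operators in a Gaussian state with an unknown mean $\theta\in\mathbb R^p$ and a known noise matrix
\begin{align}
C_{ab}\equiv\avg{(\hat X_a-\theta_a)(\hat X_b-\theta_b)}_\theta .
\end{align}
$C$ is complex and positive-semidefinite. Its imaginary part gives the commutators. Its real part $\Sigma$ is assumed to be positive-definite, and $K=\Sigma^{-1}$ is the Helstrom information. A \emph{problem} is a joint distribution of $\theta$ and a square-integrable parameter of interest $\beta$, which may be a scalar or a vector and is usually a function of $\theta$. Define
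\begin{align}
\Rq(C)\equiv\inf\E|\check\beta-\beta|^2,
\end{align}
where the infimum is over all measurements and estimators $\check\beta$. Let $\Rc(V)$ be the corresponding risk for a classical observation $X\sim\mathcal N(\theta,V)$. For a set $\Theta\subseteq\mathbb R^p$ and a function $\beta(\theta)$, let $\Mq(C)$ and $\Mc(V)$ be the minimax mean-square risks. The classical risks are nondecreasing in $V$, since an observer can add noise.

Tsang \cite{tsang20} found the best quantum bound on $\Rq$ in the Gill-Levit family \cite{gill95}, and showed that a linear measurement is within a factor of two of it for a Gaussian prior and a linear $\beta$. He left open the case of other priors and nonlinear $\beta$, recalled that linear measurements can be far from optimal there, and called for a systematic source of bounds with slow convergence rates. One obstacle is that these bounds depend on $C$ only through $\Sigma$. They cannot distinguish the quantum model from the classical model $\mathcal N(\theta,\Sigma)$, which photon counting can outperform.

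This work identifies the classical model that does limit the quantum one in every problem. Let
\begin{align}
\Gamma\equiv C\#\bar C
\label{Gamma}
\end{align}
be the matrix geometric mean of $C$ and its complex conjugate. Sections~\ref{sec_bound} and \ref{sec_optimal} prove that
\begin{align}
\Rq(C)\ge\Rc(V)\text{ for every problem}\quad\Longleftrightarrow\quad V\le\Gamma .
\label{main}
\end{align}
Every classical lower bound on the Bayesian mean-square risk for $\mathcal N(\theta,\Gamma)$ is therefore a quantum bound, however it was derived. For a mode with $N$ thermal photons, heterodyne detection has complex noise variance $N+1$, the Helstrom information corresponds to $N+1/2$, and $\Gamma$ corresponds to $\sqrt{N(N+1)}$.

For a pure state, $\Gamma=0$. Section~\ref{sec_root} shows that the gain in minimax estimation is nevertheless limited, at every temperature, by the square root of the dimension:
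\begin{align}
\Mc(2\Sigma/n)\le\Big(1+\frac{c\sqrt p}{n}\Big)\Mq(C)
\qquad\text{for }n\ge40\sqrt p ,
\label{root}
\end{align}
where $c$ is a universal constant. The left-hand side is attained by $n$ repetitions of a fixed linear measurement.

Among earlier works, Personick's formula \cite{personick} gives $\Rq$ exactly for a scalar $\beta$, but it requires the solution of an operator equation for each prior. The quantum Ziv-Zakai and Weiss-Weinstein bounds \cite{berry15,lu16} extend particular classical inequalities. Gains over linear measurements are known for waveform detection \cite{tsang_nair}, noise estimation \cite{lamoreaux,ng16,shi,gardner25}, and frequency estimation \cite{gardner_freq}, and quantum algorithms for sensing are studied in Refs.~\cite{allen,kannan}. Reference~\cite{grzywa} compares linear and optimal measurements through the Fisher information for perturbations of a fixed Gaussian state. The closest general bound that I know comes from classical simulation \cite{matsumoto,dkg}: if a real $V$ obeys $V\le C$, the quantum state can be prepared from the classical observation. This applies to every loss function, but for thermal light it gives the variance $N$, which is below $\sqrt{N(N+1)}$ by an unbounded factor as $N\to0$.

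Several ingredients are borrowed. For a thermal state, $\Gamma^{-1}$ is the geometric-mean member of Petz's family of quantum Fisher informations \cite{petz}. The associated inner product is familiar from quantum Ornstein-Uhlenbeck semigroups \cite{cfl,carlen} and is known to behave well under tensor products \cite{cao}. The comparison in Eq.~(\ref{main}) is a form of the ``less noisy'' order of information theory \cite{korner,makur,hirche}. The square root in Eq.~(\ref{root}) has an analog in the classical simulation of one quantum query \cite{aaronson}, and its proof uses factorizations of kernels of the kind found in query complexity \cite{lee}. To my knowledge, Eqs.~(\ref{main}) and (\ref{root}) are new.

Section~\ref{sec_app} gives three applications. The first is the noise floor of an arbitrary sensor, linear or not, that evolves in discrete time and feels a Gaussian bath through the same coupling as the signal. The second is the order of the largest gain over heterodyne detection for thermal light. The third is a semiparametric problem with a slow rate. All risks in this work are mean-square risks.

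\section{\label{sec_bound}Geometric-mean bound}

I first make the model precise. The unitaries $\exp(ik\cdot\hat X)$, $k\in\mathbb R^p$, act on a separable Hilbert space and obey the Weyl relations for $[\hat X_a,\hat X_b]=2i\operatorname{Im}C_{ab}$. Define
\begin{align}
W_k\equiv\exp\big(ik\cdot\hat X+k^\top\Sigma k/2\big).
\end{align}
The states are density operators with $\avg{W_k}_\theta=e^{ik\cdot\theta}$. It follows that the $W_k$ are linearly independent and that
\begin{align}
\avg{W_k^\dagger W_l}_\theta=e^{i(l-k)\cdot\theta}e^{k^\top Cl},\qquad
\avg{W_lW_k^\dagger}_\theta=e^{i(l-k)\cdot\theta}e^{k^\top\bar Cl}.
\label{weyl}
\end{align}
Let $\mathcal P$ be the linear span of the $W_k$ and $\mathcal M$ the von Neumann algebra it generates. A measurement is a positive operator-valued measure (POVM) with values in $\mathcal M$. If $\hat X$ lists all the quadratures of a set of modes, every POVM is allowed. Auxiliary systems in known states are covered, since tracing them out leaves a POVM in $\mathcal M$. Signals confined to a subspace are covered by the choice of prior.

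For any real $V\ge C$, add to $\hat X$ the quadratures of an independent zero-mean Gaussian system with noise matrix $V-C$. The sums commute and have the distribution $\mathcal N(\theta,V)$. This linear measurement gives
\begin{align}
\Rq(C)\le\Rc(V)\qquad\text{if }V\ge C.
\label{linear}
\end{align}
The choice $V=C+\bar C=2\Sigma$ is always possible.

The following facts about the geometric mean are standard \cite{pusz,bhatia}. The matrix $\Gamma=C\#\bar C$ is positive-semidefinite and is the largest Hermitian matrix with
\begin{align}
\begin{pmatrix}C&\Gamma\\ \Gamma&\bar C\end{pmatrix}\ge0.
\label{block}
\end{align}
The mean is symmetric in its arguments, so $\Gamma$ is real. It is covariant under invertible congruences and continuous under decreasing limits. If $C>0$, then $\Gamma>0$ and $\Gamma C^{-1}\Gamma=\bar C$.

Define a linear map $\Phi$ from $\mathcal P$ to functions on $\mathbb R^p$ by
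\begin{align}
(\Phi W_k)(x)\equiv\exp\big(ik\cdot x+k^\top\Gamma k/2\big).
\end{align}
It takes self-adjoint operators to real functions. It need not preserve positivity, so it is not a simulation of the measurement.

\begin{proposition}
\label{prop_map}
Let $X\sim\mathcal N(\theta,\Gamma)$. For every self-adjoint $Y\in\mathcal P$ and every $\theta$,
\begin{align}
\E_\theta[\Phi Y(X)]=\avg Y_\theta,\qquad
\E_\theta[\Phi Y(X)^2]\le\avg{Y^2}_\theta .
\end{align}
\end{proposition}
\begin{proof}
The means agree for each $W_k$. Write $Y=\sum_jc_jW_{k_j}$ and $z_j=c_je^{ik_j\cdot\theta}$. For a matrix $A$, let $[A]$ be the matrix with entries $\exp(k_j^\top Ak_l)$. Equation~(\ref{weyl}) and its classical counterpart give
\begin{align}
\avg{Y^\dagger Y}_\theta=z^\dagger[C]z,\qquad
\avg{YY^\dagger}_\theta=z^\dagger[\bar C]z,\qquad
\E_\theta|\Phi Y(X)|^2=z^\dagger[\Gamma]z .
\end{align}
The Gram matrix of the vectors $(k_j,0)$ and $(0,k_j)$ with respect to the form in Eq.~(\ref{block}) is positive-semidefinite. By the Schur product theorem, so is its entrywise exponential:
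\begin{align}
\begin{pmatrix}[C]&[\Gamma]\\ {[\Gamma]}&[\bar C]\end{pmatrix}\ge0 .
\end{align}
Evaluating this form at $(z,-z)$ gives $2z^\dagger[\Gamma]z\le z^\dagger[C]z+z^\dagger[\bar C]z=2\avg{Y^2}_\theta$.
\end{proof}

\begin{theorem}[Geometric-mean bound]
\label{thm_bound}
For every problem,
\begin{align}
\Rq(C)\ge\Rc(\Gamma).
\end{align}
Suppose further that $C>0$. Then for every measurement and estimator $\check\beta$ there is one function $g$ such that $g(X)$, with $X\sim\mathcal N(\theta,\Gamma)$, has the same mean as $\check\beta$ and no larger second moment, at every $\theta$ where $\check\beta$ has a finite second moment. In particular, $\Mq(C)\ge\Mc(\Gamma)$ for every $\Theta$ and $\beta$.
\end{theorem}
\begin{proof}
The components of a vector can be treated separately, so let $\beta$ be a scalar. Let $E$ be the POVM, assume first that $\check\beta$ is bounded, and put $Y=\int\check\beta\,dE\in\mathcal M$. Then $Y^2\le\int\check\beta^2dE$. By the Kaplansky density theorem \cite{takesaki} and separability, $Y$ is the strong limit of a norm-bounded sequence of self-adjoint $Y_j\in\mathcal P$. Hence, for every $\theta$ and every real $b$,
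\begin{align}
\lim_j\avg{(Y_j-b)^2}_\theta=\avg{(Y-b)^2}_\theta\le\E_\theta(\check\beta-b)^2 .
\label{approx}
\end{align}
Proposition~\ref{prop_map} and dominated convergence give
\begin{align}
\Rc(\Gamma)\le\limsup_j\E[\Phi Y_j(X)-\beta]^2\le\E(\check\beta-\beta)^2 .
\end{align}
An estimator with finite Bayesian risk is the mean-square limit of its truncations, so the first claim follows.

If $C>0$, the distributions $\mathcal N(\theta,\Gamma)$ are mutually absolutely continuous. By Proposition~\ref{prop_map} applied to $Y_j-Y_l$, the sequence $\Phi Y_j$ is Cauchy in the $L^2$ space of each of them. All the limits agree almost everywhere with one function $g$, and the same inequality shows that $g$ does not depend on the sequence. The map $\check\beta\mapsto g$ is thus linear, preserves the mean, and does not increase the second moment at any $\theta$. For an unbounded $\check\beta$, repeat the Cauchy argument with its truncations.
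\end{proof}

Consider, for example, a displaced thermal state with amplitude $\alpha\in\mathbb C$ and $N$ thermal photons, with $\hat X$ the real and imaginary parts of the annihilation operator. The matrices $C$ and $\bar C$ commute, and they have the eigenvalues $(N+1)/2$ and $N/2$ in opposite orders. The classical model is therefore
\begin{align}
X=\alpha+Z,\qquad \E|Z|^2=\sqrt{N(N+1)},
\label{thermal}
\end{align}
with $Z$ circular complex Gaussian. For many modes, the noises are independent.

The theorem also limits detection.

\begin{corollary}
For any measurement and any two priors on $\theta$, the relative entropy between the two outcome distributions is at most that between the two corresponding mixtures of $\mathcal N(\theta,\Gamma)$.
\end{corollary}
\begin{proof}
Let $\beta\in\{0,1\}$ select the prior, with $\Pr(\beta=1)=t$. For an observation with conditional densities $f_0$ and $f_1$, the least risk is $t(1-t)-t^2(1-t)^2I(t)$, where
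\begin{align}
I(t)=\int\frac{(f_1-f_0)^2}{tf_1+(1-t)f_0}.
\end{align}
Theorem~\ref{thm_bound} orders $I(t)$ for each $0<t<1$, and the relative entropy equals $\int_0^1(1-t)I(t)\,dt$.
\end{proof}

\section{\label{sec_optimal}Optimality}

The photon number in a thermal state has variance $N(N+1)$, and so does $|Z|^2$ in Eq.~(\ref{thermal}). This suggests that Proposition~\ref{prop_map} cannot be improved. To prove this in every direction and for every $C$, I use observables of high degree.

\begin{theorem}[Optimality of the geometric mean]
\label{thm_optimal}
Let $V$ be a real covariance matrix with $V\not\le\Gamma$. Then there is a problem with $\Rq(C)<\Rc(V)$. Moreover, for every $\varepsilon>0$ there are an integer $n$ and a problem on $\mathbb R^{np}$ with
\begin{align}
\Rq(C^{\oplus n})<\varepsilon\,\Rc(V^{\oplus n}).
\end{align}
In both problems, the prior has finite support and $\beta$ is a scalar function of $\theta$.
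\end{theorem}
\begin{proof}
\emph{Reduction to a line.} Pick a real $k$ with $k^\top Vk>k^\top\Gamma k$. This inequality persists when $C$ is replaced by $C+\eta I$ for a small $\eta>0$, and the replacement can be implemented by adding classical noise. Assume therefore that $C>0$. Take $v\propto Vk$ with $v^\top\Gamma^{-1}v=1$, and restrict $\theta$ to the line $\tau v$.

For $X\sim\mathcal N(\tau v,V)$, the residual $X-v(k\cdot X)/(k\cdot v)$ is independent of $k\cdot X$, and its distribution does not depend on $\tau$. The classical observation is thus equivalent to $\mathcal N(\tau,1/F)$, where
\begin{align}
0<F=\frac{(k\cdot v)^2}{k^\top Vk}<\frac{(k\cdot v)^2}{k^\top\Gamma k}\le1
\end{align}
by the Cauchy-Schwarz inequality. Now change coordinates so that $\Gamma=I$. Then $v$ is a unit vector and $\bar C=C^{-1}$. The Hermitian matrix $A=\ln C$ obeys $\bar A=-A$, so $v^\top Av=0$.

\emph{An observable of degree $d$.} Let $A_d=\ln C^{\otimes d}$, which is the sum of the copies of $A$ on the $d$ factors. Let $y$ be the projection of $v^{\otimes d}$ onto the spectral subspace $|A_d|\le d^{2/3}$. The tensor $y$ is symmetric. It is also real, because $\bar A_d=-A_d$ and the spectral interval is symmetric about zero. Since $\norm{A_dv^{\otimes d}}^2=d\norm{Av}^2$, Chebyshev's inequality gives, for large $d$,
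\begin{align}
y^\top v^{\otimes d}=\norm y^2\ge\frac34,\qquad
y^\top C^{\otimes d}y\le e^{d^{2/3}}\norm y^2 .
\label{tensor}
\end{align}
Let $\mathsf e_a$ be the coordinate vectors and $(D_aW)_l=(W_{l+\epsilon\mathsf e_a}-W_{l-\epsilon\mathsf e_a})/(2i\epsilon)$. Define
\begin{align}
Y=\sum_{a_1,\dots,a_d}y_{a_1\dots a_d}(D_{a_1}\cdots D_{a_d}W)_0 ,
\end{align}
a self-adjoint element of $\mathcal P$. Its mean on the line is
\begin{align}
b(\tau)=\sum_{a_1,\dots,a_d}y_{a_1\dots a_d}\prod_{j=1}^d\frac{\sin(\epsilon\tau v_{a_j})}{\epsilon},
\end{align}
so $b^{(d)}(0)=d!\norm y^2$. By Eq.~(\ref{weyl}), $\avg{Y^2}_0\to d!\,y^\top C^{\otimes d}y$ as $\epsilon\to0$. By Eq.~(\ref{tensor}), $\epsilon$ can be fixed so that
\begin{align}
\frac{\avg{Y^2}_0}{b^{(d)}(0)^2}\le\frac{2e^{d^{2/3}}}{d!}.
\label{snr}
\end{align}

\emph{A prior that hides $\beta$ in the $d$th moment.} For $h>0$, let $\nu$ be the signed measure with mass $(-1)^{d-j}2^{-d}\binom dj$ at $\tau=jh$, $j=0,\dots,d$. For $|\beta|\le1/2$, let $\tau$ have the distribution $\mu_\beta=|\nu|+\beta\nu$. Given $\beta$, the outcome of $Y$ has mean $\text{const}+\beta B_h$ and second moment at most $s_h$, where, as $h\to0$,
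\begin{align}
B_h=\int b\,d\nu=(h/2)^d\big[b^{(d)}(0)+o(1)\big],\qquad
s_h=\max_j\avg{Y^2}_{jhv}\to\avg{Y^2}_0 .
\end{align}
Let $\varphi$ be the density of $\mathcal N(0,1/F)$. The classical Fisher information for $\beta$ is
\begin{align}
I_h(\beta)=\int\frac{(\nu*\varphi)^2}{\mu_\beta*\varphi}\,dx
=(h/2)^{2d}\big[d!F^d+o(1)\big],
\end{align}
uniformly in $\beta$. To see this, divide the integrand by $(h/2)^{2d}$. It then tends to $(\varphi^{(d)})^2/\varphi$, whose integral is $d!F^d$, and for $h\le1$ it is bounded by $c_1e^{c_2|x|}\varphi(x)$ with constants independent of $h$ and $\beta$. Together with Eq.~(\ref{snr}), this gives
\begin{align}
\lim_{h\to0}\kappa\le2F^de^{d^{2/3}},\qquad
\kappa\equiv\frac{s_h\sup_\beta I_h(\beta)}{B_h^2}.
\end{align}
As $F<1$, a large $d$ and then a small $h$ make $\kappa<\min\{1,\varepsilon\}$.

\emph{The two problems.} First let $\beta=\pm1/2$ with equal probabilities. The least classical risk is $1/4-I_h(0)/16$. The best affine function of $Y$ has risk at most $1/4-B_h^2/(16s_h)$, which is smaller because $\kappa<1$.

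Next let $\beta$ have the density $2\cos^2(\pi\beta)$ on $[-1/2,1/2]$, and let $\theta=(\tau_1v,\dots,\tau_nv)$ with the $\tau_j$ drawn independently from $\mu_\beta$. Measuring $Y$ on each block gives an unbiased estimator with risk at most $s_h/(nB_h^2)$. The Van Trees inequality \cite{gill95} gives
\begin{align}
\Rc(V^{\oplus n})\ge\frac1{n\sup_\beta I_h(\beta)+4\pi^2}.
\end{align}
The ratio of the two bounds tends to $\kappa<\varepsilon$ as $n\to\infty$.

Finally, replace $\beta$ by $\E(\beta|\theta)$. This subtracts the same constant from the risk of every estimator. It preserves strict inequalities and cannot increase a ratio that is less than one.
\end{proof}

Theorems~\ref{thm_bound} and \ref{thm_optimal} prove Eq.~(\ref{main}).

\section{\label{sec_root}Square-root law}

I now turn to a bound that remains useful for pure states.

\begin{theorem}[Square-root law]
\label{thm_root}
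For every $C$, every $\Theta\subseteq\mathbb R^p$, every scalar or vector function $\beta$ on $\Theta$, and every $n\ge40\sqrt p$,
\begin{align}
\Mc(2\Sigma/n)\le\Big(1+\frac{c\sqrt p}{n}\Big)\Mq(C),
\end{align}
where $c=48000$.
\end{theorem}

No regularity of $\Theta$ or $\beta$ is needed, and I have not optimized $c$. The idea is to add about $1/p$ thermal photons to each mode. This changes the state only slightly, yet Eq.~(\ref{thermal}) then allows a classical noise variance of about $1/\sqrt p$. The difficulty is that a rare thermal photon can cause an arbitrarily large error, since the quantum estimator is controlled only on $\Theta$. Most of the proof constructs a preliminary estimate that prevents such errors. The scalar case is proved here, and Appendix~\ref{sec_vector} completes the argument.

The proof uses a realization of the model by coherent states. Choose $e_1,\dots,e_p\in\mathbb C^p$ with $e_a^\dagger e_b=C_{ab}$. On the Fock space of $p$ modes with annihilation operators $\hat a$, put
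\begin{align}
\hat X_a=e_a^\dagger\hat a+\text{H.c.},\qquad
\alpha(\theta)=\frac12\sum_a(K\theta)_ae_a .
\label{fock}
\end{align}
In the coherent state $\ket{\alpha(\theta)}$, these operators have mean $\theta$ and noise matrix $C$. Also, $|\alpha(\theta)|^2=\theta^\top K\theta/4$.

\begin{proposition}
\label{prop_root}
Let the prior have finite support, let $\beta(\theta)$ be a scalar, and let a quantum estimator have finite risk $r(\theta)$ on the support. For $n\ge40\sqrt p$,
\begin{align}
\Rc(2\Sigma/n)\le\E r+\frac{9600\sqrt p}{n}\,(\E r^6)^{1/6}.
\end{align}
\end{proposition}
\begin{proof}
By truncation and Eq.~(\ref{approx}), it is enough to treat a self-adjoint $Y\in\mathcal P$. By Eq.~(\ref{weyl}), its risk does not depend on the realization, so I use Eq.~(\ref{fock}). Write $\alpha=\alpha(\theta)$ and $\ket\phi=(Y-\beta)\ket\alpha$, so that $\braket{\phi|\phi}=r$. By rescaling $\beta$ and $Y$, it suffices to prove the bound $\E r+9600\sqrt p/n$ when $\E r^6\le1$. Put
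\begin{align}
N=\frac{64}{n^2},\qquad \delta=pN\le\frac1{25},\qquad s=\sqrt{N(N+1)}\ge\frac8n .
\end{align}
Consider two classical observations
\begin{align}
X^{(1)}=\sqrt7\,\alpha+Z^{(1)},\qquad X^{(2)}=\alpha+Z^{(2)},
\end{align}
with independent circular Gaussian noises of variance $s$ per mode. They have a sufficient statistic with distribution $\mathcal N(\theta,s\Sigma/4)$, and $s\Sigma/4\ge2\Sigma/n$. It is therefore enough to bound the least risk given $X^{(1)}$ and $X^{(2)}$.

\emph{A factorization.} Let $\xi\in\mathbb C^p$ be circular Gaussian with variance $N$ per mode and independent of $\theta$. Put $z=(\theta,\xi)$ and $\gamma=\sqrt7\alpha+\xi$. The average of $\ket\gamma\bra\gamma$ over $\xi$ is the displaced thermal state that Eq.~(\ref{thermal}) associates with $X^{(1)}$. Let primes refer to a second point $z'$, and put $\zeta=\sqrt6\xi$. Then
\begin{align}
(\beta'-\beta)\braket{\alpha|\alpha'}&=\braket{\phi|\alpha'}-\braket{\alpha|\phi'},
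\label{fact1}\\
\braket{\gamma|\gamma'}&=\braket{\alpha|\alpha'}^6
\braket{\alpha+\sqrt7\xi|\alpha'+\sqrt7\xi'}\,
e^{|\zeta|^2+|\zeta'|^2}\braket{\zeta|-\zeta'} .
\label{fact2}
\end{align}
The first identity holds because $Y$ is self-adjoint. The second follows from the coherent-state overlap $\braket{a|b}=\exp(a^\dagger b-|a|^2/2-|b|^2/2)$.

The right-hand side of Eq.~(\ref{fact1}) is the inner product of $\ket\phi\oplus\ket\alpha$ and $\ket{\alpha'}\oplus(-\ket{\phi'})$, whose squared norms are $1+r$ and $1+r'$. Taking tensor products, I obtain vectors $U(z)$ and $\tilde U(z)$ with
\begin{align}
(\beta'-\beta)^6\braket{\gamma|\gamma'}=\avg{U(z),\tilde U(z')},\qquad
\norm{U(z)}^2=\norm{\tilde U(z)}^2=w(z)\equiv(1+r)^6e^{12|\xi|^2}.
\label{fact3}
\end{align}
Minkowski's and Bernoulli's inequalities give
\begin{align}
\E w\le64(1-12N)^{-p}\le\frac{64}{1-12\delta}<128 .
\end{align}

\emph{Distant values of $\beta$ are rarely confused.} Let $1_i$ be the indicator of $i\le\beta<i+1$, and define $\sigma_i=\E[1_i\ket\gamma\bra\gamma]$ and $w_i=\E[1_iw]$. Then $\sigma_i=L_iL_i^\dagger$, where $L_i$ maps a square-integrable function $f(z)$ to $\E[1_if\ket\gamma]$. The operator $L_i^\dagger L_j$ has the kernel $1_i(z)\braket{\gamma|\gamma'}1_j(z')$. If $j=i+l+1$ with $l\ge1$, then on the support of this kernel
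\begin{align}
(\beta'-\beta)^{-6}=\int_0^\infty\frac{t^5e^{-tl}}{5!}\,e^{-t(i+1-\beta)}\,e^{-t(\beta'-j)}\,dt,
\end{align}
and the last two exponentials are at most one. A kernel $\avg{u(z),\tilde u(z')}$ is a product of two Hilbert-Schmidt operators and has trace norm at most $(\E\norm u^2\,\E\norm{\tilde u}^2)^{1/2}$. Equation~(\ref{fact3}) and the polar decomposition therefore give
\begin{align}
\norm{\sqrt{\sigma_i}\sqrt{\sigma_j}}_1=\norm{L_i^\dagger L_j}_1\le l^{-6}\sqrt{w_iw_j}.
\end{align}

Let $f_i$ be the density of $X^{(1)}$ on the event $1_i=1$, normalized to the probability of that event. Condition the prior on $1_i+1_j=1$, and apply Theorem~\ref{thm_bound} to the estimation of $1_j$. The least classical risk is at most the error probability of the Helstrom test \cite{helstrom}. After the normalization is removed, this reads
\begin{align}
\int\frac{f_if_j}{f_i+f_j}
\le\frac{\trace\sigma_i+\trace\sigma_j-\norm{\sigma_i-\sigma_j}_1}{2}
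\le\trace\sqrt{\sigma_i}\sqrt{\sigma_j}
\le l^{-6}\sqrt{w_iw_j}.
\label{pair}
\end{align}
The middle step is the Powers-St\o rmer inequality $\norm{\sqrt{\sigma_i}-\sqrt{\sigma_j}}_2^2\le\norm{\sigma_i-\sigma_j}_1$ \cite{powers}.

Draw $\tilde\beta$ from the posterior distribution of $\beta$ given $X^{(1)}$, and put $\Delta=\tilde\beta-\beta$. The probability that $\beta$ is in interval $i$ and $\tilde\beta$ in interval $j$ is $\int f_if_j/\sum_kf_k$, which is at most the left-hand side of Eq.~(\ref{pair}). Since $\sum_i\sqrt{w_iw_{i+l+1}}\le\E w$ and $\sum_{l\ge1}(l+2)^4l^{-6}<87$,
\begin{align}
\E\Delta^4\le2^4+2\cdot128\cdot87<150^2 .
\label{pilot}
\end{align}

\emph{Refinement.} Condition on $X^{(1)}$ and $\tilde\beta$, and apply Theorem~\ref{thm_bound} with the resulting posterior as the prior. It shows that $X^{(2)}$ does at least as well as the following procedure: measure $Y$ on the displaced thermal state with amplitude $\alpha$ and $N$ thermal photons per mode, then move the outcome to the nearest point of $[\tilde\beta-t,\tilde\beta+t]$.

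That state is $(1+N)^{-p}\ket\alpha\bra\alpha$ plus a positive operator of trace at most $\delta$. If $|\Delta|\le t$, the interval contains $\beta$, so the move cannot increase the error and leaves it at most $2t$. If $|\Delta|>t$, the error is at most $2|\Delta|$. The average risk is therefore at most
\begin{align}
\E r+4\delta t^2+\frac{4\E\Delta^4}{t^2}.
\end{align}
With Eq.~(\ref{pilot}) and $t^2=150/\sqrt\delta$, this is at most $\E r+1200\sqrt\delta=\E r+9600\sqrt p/n$.
\end{proof}

\section{\label{sec_app}Applications}

\subsection{Waveform estimation}

Let a waveform $\theta\in L^2[0,T]$ and a bath force $\hat f(t)$ act on a sensor through the interaction $-q[\theta(t)+\hat f(t)]$. The force is Gaussian with zero mean and
\begin{align}
\avg{\hat f(t)\hat f(t')}=\int_{-\infty}^\infty S(\omega)e^{-i\omega(t-t')}\frac{d\omega}{2\pi},
\end{align}
where $S\ge0$ is bounded, continuous, and not identically zero. As in Refs.~\cite{twc,tsang20}, time is discretized. Divide $[0,T]$ into $p$ equal slots of length $\delta t$, and let $\hat X_a$ be the average of $\theta(t)+\hat f(t)$ over slot $a$.

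A \emph{sensor} is a quantum system with a separable Hilbert space that starts uncorrelated with the bath and the signal, evolves by
\begin{align}
U=U_pe^{iq_p\hat X_p}\cdots U_1e^{iq_1\hat X_1},
\label{sensor}
\end{align}
and is then measured. The number $p$, the initial state, the self-adjoint operators $q_a$ and unitaries $U_a$ on the sensor, and the final POVM on the sensor are all arbitrary. Nonlinear dynamics, entangled probes, feedback, error correction, and quantum computation are thus included, with no energy constraint.

The classical competitor records $X(t)=\theta(t)+Z(t)$ on $[0,T]$, where $Z$ is a zero-mean stationary Gaussian noise with a bounded, continuous, and even spectrum $S_Z$. Define
\begin{align}
S_*(\omega)\equiv\sqrt{S(\omega)S(-\omega)} .
\end{align}

\begin{theorem}[Noise floor]
\label{thm_floor}
Under these assumptions, the following hold.
\begin{enumerate}
\item[(a)] If $S_Z\le S_*$ everywhere, then for every $T$, no sensor has a smaller Bayesian or minimax risk than the best estimator based on $X(t)$, for any prior or parameter set and any parameter of interest.
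\item[(b)] If $S_Z(\omega_0)>S_*(\omega_0)$ for some $\omega_0$, then for some $T$ and some problem, a sensor has a smaller Bayesian risk than every estimator based on $X(t)$.
\item[(c)] For every $T$, $p$, and $\eta>0$, a linear sensor can output the slot averages of $X(t)$ for $S_Z(\omega)=\max\{S(\omega),S(-\omega)\}+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $w\in\mathbb C^p$, let $w(t)=w_a/\delta t$ in slot $a$, and let $\tilde w(\omega)=\int_0^Tw(t)e^{i\omega t}dt$. The noise matrix of $\hat X$ obeys
\begin{align}
w^\dagger Cw=\int S(\omega)|\tilde w(\omega)|^2\frac{d\omega}{2\pi}.
\label{toeplitz}
\end{align}
As $\tilde w$ is entire, $C>0$. The same formula gives $\bar C$ if $S(\omega)$ is replaced by $S(-\omega)$. With $S_Z$, it gives the covariance $V$ of the slot averages of $Z$.

(a) The first step is the usual one of placing the signal in the state of the environment \cite{takeoka}. Represent the slot averages of $\hat f$ by the operators of Eq.~(\ref{fock}) in the vacuum. A displacement then moves $\theta$ from the operators into the state, and $U$ becomes a fixed unitary in the von Neumann tensor product of the sensor algebra and $\mathcal M$. Tracing out the sensor turns its final measurement into a POVM in $\mathcal M$, so Theorem~\ref{thm_bound} applies.

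The hypothesis says that
\begin{align}
\begin{pmatrix}S(\omega)&S_Z(\omega)\\ S_Z(\omega)&S(-\omega)\end{pmatrix}\ge0
\end{align}
for every $\omega$. Integration shows that Eq.~(\ref{block}) holds with $V$ in place of $\Gamma$, so $V\le\Gamma$. The slot averages of $X(t)$ therefore already do as well as the sensor.

(c) Let the sensor consist of $p$ oscillators with positions $q_a$ and momenta $\pi_a$, and let every $U_a$ be the identity. The positions are conserved, and successive conjugation gives
\begin{align}
U^\dagger O_aU=\pi_a+\hat X_a,\qquad
O_a\equiv\pi_a+2\sum_{b<a}(\operatorname{Im}C_{ab})q_b .
\end{align}
Start each oscillator in a zero-mean Gaussian state with momentum variance $\eta/\delta t$. The sensor observables $O_a$ then form a Gaussian shift model with noise matrix $C+(\eta/\delta t)I$. For the stated $S_Z$, Eq.~(\ref{toeplitz}) shows that $V$ is at least this matrix. The linear measurement used for Eq.~(\ref{linear}) gives the claim.

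(b) For $w(t)=e^{-i\omega_0t}/\sqrt T$, the function $|\tilde w|^2/(2\pi)$ is a Fej\'er kernel centered at $\omega_0$. As $T\to\infty$, the three integrals of the form (\ref{toeplitz}) tend to $S(\omega_0)$, $S(-\omega_0)$, and $S_Z(\omega_0)$. Fix a large $T$ and approximate $w(t)$ in $L^2$ by a step function. Since the spectra are bounded, this gives a $p$ and a $w\in\mathbb C^p$ with
\begin{align}
w^\dagger Vw>\sqrt{(w^\dagger Cw)(w^\dagger\bar Cw)}\ge w^\dagger\Gamma w,
\end{align}
where the last step follows from Eq.~(\ref{block}). Thus $V\not\le\Gamma$.

The proof of Theorem~\ref{thm_optimal} now gives a problem on a line $\tau v$, with $v\propto Vk$, and an observable in $\mathcal P$ whose risk is below $\Rc(V)$ when a small multiple of $I$ is added to $C$. The sensor in (c) can measure this observable, with $O$ in place of $\hat X$. It remains to turn $v$ into a waveform. Apply the covariance operator of $Z$ to $k(t)$, and scale the result $v(t)$ so that its slot averages are $v$. For $\theta(t)=\tau v(t)$, the residual argument in that proof shows that $\int k(t)X(t)dt$ is sufficient. The whole record then has the same least risk $\Rc(V)$ as its slot averages.
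\end{proof}

The bound in (a) does not depend on the time step. For a bath at temperature $T_0$, detailed balance gives $S(-\omega)=e^{-\hbar\omega/k_BT_0}S(\omega)$ \cite{clerk}. The symmetrized spectrum and the floor can then be written with a common factor $D(\omega)$ as
\begin{align}
\frac{S(\omega)+S(-\omega)}2=D(\omega)\coth\frac{\hbar|\omega|}{2k_BT_0},\qquad
S_*(\omega)=D(\omega)\operatorname{csch}\frac{\hbar|\omega|}{2k_BT_0}.
\end{align}
The first expression is the fluctuation-dissipation spectrum, and the second is the part of it that no sensor can evade in any problem. As $\eta\to0$, the linear sensor in (c) exceeds the floor by the factor $\exp(\hbar|\omega|/2k_BT_0)$.

\subsection{Gain over heterodyne detection}

Consider $m$ modes with amplitudes $\alpha\in\mathbb C^m$ and $N$ thermal photons each. Heterodyne detection with $n$ times the signal power is equivalent to observing $\alpha$ with noise variance $(N+1)/n$ per mode. Let $\mathsf G(m,N)$ be the infimum of those $n>0$ for which this observation has minimax risk at most $2\Mq$, for every $\Theta$ and $\beta$. Here $\Mq$ is evaluated at the original signal power.

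The lower bound on $\mathsf G$ uses a standard classical argument \cite{ingster}.

\begin{lemma}
\label{lem_cube}
Let $\alpha\in\mathbb C^m$ be observed with circular Gaussian noise of variance $\sigma^2$ per mode. Let $\Theta$ consist of $0$ and the points $\sqrt{\mathcal E/m}\,(\pm1,\dots,\pm1)$, and let $\beta=|\alpha|^2$. Then
\begin{align}
\Mc\ge\frac{\mathcal E^2}{(2+\chi)^2},\qquad
\chi^2\equiv\exp\Big(\frac{2\mathcal E^2}{m\sigma^4}\Big)-1 .
\end{align}
\end{lemma}
\begin{proof}
Let $P_0$ be the distribution at $\alpha=0$ and $P_1$ the uniform mixture over the other points. The second moment of $dP_1/dP_0$ under $P_0$ is $\cosh^m[2\mathcal E/(m\sigma^2)]\le1+\chi^2$. Suppose an estimator has risk at most $M$ on $\Theta$. Its means under $P_0$ and $P_1$ are within $\sqrt M$ of $0$ and $\mathcal E$, respectively. By the Cauchy-Schwarz inequality, they differ by at most $\chi\sqrt M$. Hence $\mathcal E\le(2+\chi)\sqrt M$.
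\end{proof}

\begin{corollary}[Largest gain]
For all $m\ge1$ and $N\ge0$, up to universal constant factors,
\begin{align}
\mathsf G(m,N)\asymp\min\Big\{\sqrt m,\sqrt{1+1/N}\Big\}.
\end{align}
\end{corollary}
\begin{proof}
Theorem~\ref{thm_bound} gives $\mathsf G\le\sqrt{1+1/N}$ for $N>0$. Theorem~\ref{thm_root} gives $\mathsf G\le c\sqrt{2m}$, since $2\Sigma$ corresponds to the variance $2N+1\ge N+1$.

For the converse, use the problem of Lemma~\ref{lem_cube} on $m'=\min\{m,\lfloor1+1/N\rfloor\}$ modes, with $\mathcal E=50(N+1)$. The total photon count in these modes, minus $m'N$, is unbiased for $|\alpha|^2$ and has variance
\begin{align}
(2N+1)|\alpha|^2+m'N(N+1).
\label{count}
\end{align}
As $m'N\le N+1$, this gives $\Mq\le101(N+1)^2$. For heterodyne detection with $n\le\sqrt{m'}/100$, the lemma applies with $\chi<1$. The risk is then at least $\mathcal E^2/9>2\Mq$, so $\mathsf G\ge\sqrt{m'}/100$.
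\end{proof}

Thus no minimax problem in this model offers a gain of larger order than the one that photon counting achieves for the signal energy.

\subsection{A slow semiparametric rate}

Let mode $j=1,2,\dots$ have the amplitude $\sqrt n\,\theta_j$ and $N$ thermal photons. For $s>0$, take
\begin{align}
\Theta=\Big\{\theta:\sum_jj^{2s}|\theta_j|^2\le1\Big\},\qquad
\beta=\sum_j|\theta_j|^2 .
\end{align}
The classical version of this problem was solved in Refs.~\cite{donoho,fan}.

\begin{corollary}[Energy of a smooth signal]
For all $N\ge0$ and $n\ge2N+1$, up to factors that depend only on $s$,
\begin{align}
\Mq\asymp\frac{2N+1}{n}+\left[\frac{N(N+1)}{n^2}\right]^{4s/(4s+1)}.
\label{rate}
\end{align}
\end{corollary}
\begin{proof}
Let $\sigma^4=N(N+1)/n^2\le1$. Counting photons in the first $m$ modes gives a bias of at most $m^{-2s}$, and Eq.~(\ref{count}) bounds the risk by
\begin{align}
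m^{-4s}+m\sigma^4+(2N+1)/n .
\end{align}
Take $m=\lceil\sigma^{-4/(4s+1)}\rceil$ if $N>0$, and let $m\to\infty$ if $N=0$. This proves the upper bound.

For $N>0$, take the same $m$ and $\mathcal E=m^{-2s}$. The parameter set of Lemma~\ref{lem_cube} then lies in $\Theta$, the remaining modes are in a known state, and $\chi\le e$. Theorem~\ref{thm_bound} gives $\Mq\ge m^{-4s}/(2+e)^2$, which is of the order of the second term.

For the first term, let $\theta=(\tau,0,\dots)$ with $\tau\in[1/2,1]$ and a cosine-squared prior, whose Fisher information is $16\pi^2$. Here $K=4n/(2N+1)\ge4$ and $d\beta/d\tau\ge1$. The quantum Gill-Levit bound with a constant vector field \cite{tsang20} gives $\Mq\ge[\E(d\beta/d\tau)]^2/(K+16\pi^2)$, which is of the order of the first term.
\end{proof}

For a fixed $N>0$ and $s<1/4$, every measurement converges more slowly than $1/n$, whereas the rate is $1/n$ for all $s$ at zero temperature. A Gill-Levit bound applied directly to this model cannot reveal the second term in Eq.~(\ref{rate}), because it never exceeds the prior average of the local bound $(2N+1)|\theta|^2/n$.

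\section{Conclusion}

For mean-square estimation, a quantum Gaussian shift model lies between two classical models. One is produced by a linear measurement, and the other has the covariance $C\#\bar C$. The latter is the best choice that is valid for all problems, although a particular problem may obey a stronger bound. For a Gaussian prior and a linear scalar parameter, for instance, the bound of Ref.~\cite{tsang20} remains the right one. In minimax estimation, the square-root law supplies a limit even when the geometric mean vanishes.

It remains open to find the best constant in the square-root law, and to find the floor for baths that are not Gaussian or that couple to a sensor differently from the signal.

\appendix
\section{\label{sec_vector}Vector parameters and minimax risk}

Here I deduce Theorem~\ref{thm_root} from Proposition~\ref{prop_root}.

\begin{proof}[Proof of Theorem~\ref{thm_root}]
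Suppose that a quantum estimator has risk at most $M<\infty$ on $\Theta$, and fix a prior with finite support. Let $u$ be a standard Gaussian vector with the dimension of $\beta$. The risk of $u\cdot\check\beta$ for $u\cdot\beta$ is $r_u(\theta)=u^\top\Lambda(\theta)u$, where the error matrix $\Lambda(\theta)$ is positive-semidefinite with trace at most $M$. Thus $\E_ur_u(\theta)\le M$. The twelfth moment of a standard Gaussian variable is $10395<5^6$, so diagonalizing $\Lambda(\theta)$ and applying Minkowski's inequality gives $\E_ur_u(\theta)^6\le(5M)^6$.

The posterior mean is linear in $\beta$. The least classical Bayesian risk for $\beta$ is therefore the average over $u$ of that for $u\cdot\beta$. Proposition~\ref{prop_root} and Jensen's inequality give
\begin{align}
\Rc(2\Sigma/n)\le M'\equiv\Big(1+\frac{48000\sqrt p}{n}\Big)M .
\end{align}

Fix $\eta>0$. By the minimax theorem for finitely many parameter values, each finite subset of $\Theta$ admits a classical estimator with risk at most $M'+\eta$ on that subset. Fix $\theta_0\in\Theta$, and let $\mathcal A_\theta$ be the set of estimators that meet this bound at both $\theta_0$ and $\theta$. In the $L^2$ space of $\mathcal N(\theta_0,2\Sigma/n)$, each $\mathcal A_\theta$ is bounded and convex. It is closed by Fatou's lemma, since the Gaussian distributions are mutually absolutely continuous. These sets are thus weakly compact and have the finite intersection property, so they have a common element. Hence $\Mc(2\Sigma/n)\le M'+\eta$. Let $\eta\to0$ and $M\to\Mq(C)$.
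\end{proof}

\end{document}
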